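# How Tight Are the Bounding Functions for Time-Critical Influence Minimization under Weighted Cascade?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-critical influence minimization (TCIM) selects k nodes whose removal most reduces the weighted spread of a seed set before a deadline T. The CBFM algorithm of Wang et al. maximizes two submodular bounds on this reduction, so its guarantee depends on their tightness. We study their worst-case tightness on directed networks whose delays are positive integers and whose edge probabilities are at most those of the weighted cascade model. We construct a network, with unit delays and a constant weight before the deadline, in which the lower bound underestimates a blocker set by a factor $\exp(\Omega(T^{1/3}))$. We prove that this factor never exceeds $\exp(O(T^{1/3}\log^{2/3}T))$, so the exponent 1/3 is exact. The worst-case factor for the upper bound is $\Theta(e^T)$. Despite these gaps, the optimum of the lower bound is always at least $1/(32T^5)$ of the TCIM optimum. A polynomial loss is unavoidable: for an absolute constant C and every fixed T > C, ratio C/T is NP-hard to achieve, even with unit delays and a constant weight.

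**Additional Key Words and Phrases:** Influence Minimization; Node Blocking; Sandwich Approximation; Submodularity Ratio

## 1 Introduction

Misinformation about an election or a vaccination campaign does its harm before a known date. To model this, Wang et al. [16] formulate the *time-critical influence minimization* (TCIM) problem. Its objective $\mathbb D(B)$ is the reduction in weighted spread before a deadline T obtained by blocking the node set B. Since $\mathbb D$ is not submodular, their algorithm CBFM maximizes two submodular surrogates. The lower bound $\mathbb D_L$ credits only what some blocker achieves alone. The upper bound $\mathbb D_U$ credits every node whose selected shortest path is blocked.

The resulting guarantee contains a data-driven factor τ, which can be arbitrarily small on general networks. However, ten of the eleven datasets in [16] use the *weighted cascade* model [7], where an edge's probability is the inverse in-degree of its head. We ask how tight the bounds are in this model, and how much better any algorithm could do. The answers depend on the deadline and not on the size of the network.

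**Challenges and our solution.** There are three obstacles.

- *Challenge 1:* A node has at most one live incoming edge on average. A large gap requires paths that almost always have a bypass, in a model with little redundancy.
- *Challenge 2:* A node may be protected only with exponentially small probability. Bounding the gap therefore requires multiplicative comparisons of rare events, in graphs with cycles and shortcuts.
- *Challenge 3:* Because the gap on individual sets is superpolynomial, a polynomial guarantee cannot be proved set by set.

For Challenge 1, we build a stage of depth about $k^2$ whose fast crossing lacks a slightly slower bypass with probability only $e^{-\Omega(k)}$. We chain k stages and let the deadline require one fast crossing. For Challenge 2, we prove an isolation lemma. At a polynomial cost in probability, it moves a bottleneck toward the seeds. Either the bottleneck moves far or a single blocker is cheap to isolate, and balancing the two cases gives the exponent 1/3. For Challenge 3, the same lemma shows that bottlenecks concentrate on nodes that backward random walks from the blockers are likely to visit.

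**Contributions.** For networks with at most weighted cascade probabilities and positive integer delays, we prove the following.

- The worst-case value of $\mathbb D(B)/\mathbb D_L(B)$ lies between $\exp(\Omega(T^{1/3}))$ and $\exp(O(T^{1/3}\log^{2/3}T))$. So does the inverse of the worst-case submodularity ratio (Theorems 4.3 and 5.4, Corollary 5.5).
- The worst-case value of $\mathbb D_U(B)/\mathbb D(B)$ is $\Theta(e^T)$ (Theorem 4.4).
- Every α-approximate maximizer of $\mathbb D_L$ is an $\alpha/(32T^5)$-approximation for TCIM, while ratio C/T is NP-hard (Theorems 6.1 and 6.2).

The guarantees hold for all nondecreasing weight functions, including node-specific ones. The constructions are directed, use unit delays and a constant weight, and have size superpolynomial in T.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 gives the constructions. Section 5 bounds the gap, and Section 6 treats approximation. Complete proofs are in Appendix A.

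## 2 Related Work

Xie et al. [17] study the hardness of influence minimization (IMIN), which has no deadline. Wang et al. apply the sandwich strategy [11] to IMIN [15] and then to TCIM [16]. For unrestricted probabilities, they show that the submodularity ratio [5] tends to zero and that TCIM has no constant-factor approximation unless P = NP. These results give no dependence on T under weighted cascade. Chen [4] accelerates the sandwich framework for IMIN and corrects the analysis of its final selection step. Our results concern the bounding functions themselves and do not rely on any sampler or selection step.

The closest technique we know is that of Srivastava and Teng [13]. For immunization without a deadline, they bound the number of jointly critical nodes by transferring probability to worlds with fewer live edges. Our pruning lemma also makes such a transfer, with a weight inspired by Knuth's tree-size estimator [9]. Planting a path in an independent world follows the spine method for branching processes [12]. The survival estimates for critical trees are classical [8], and we derive the ones we need.

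With deterministic edges, protecting one node before a deadline is the length-bounded cut problem [3, 10]. The core of our hardness reduction follows the reduction from vertex cover of Baier et al. [3].

## 3 Preliminaries

### 3.1 Diffusion Model and Objective

Let $G=(V,E)$ be a directed graph with seed set S, and let $d_y$ be the in-degree of y. Each edge $\langle u,y\rangle$ is *live* independently with probability $p(u,y)$. It also has a possibly random delay, and the delays are independent of which edges are live. The activation time $t^v$ is the live distance from S to v. We write $t^v_{-B}$ for this time after removing $B\subseteq V\setminus S$.

**Definition 3.1 (Normalized instance).** An instance is *normalized* if every edge has $p(u,y)\le 1/d_y$ and all delays are positive integers. Weighted cascade is the case $p(u,y)=1/d_y$.

Let T ≥ 2. Each node v has a nondecreasing weight function $U_v$ that is zero on nonpositive arguments. The *constant weight* equals 1 on positive arguments. Following [16],

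$$\mathbb D(B)=\sum_{v\notin S}\mathbb E\big[U_v(T-t^v)-U_v(T-t^v_{-B})\big],$$

$$\mathbb D_L(B)=\sum_{v\notin S}\mathbb E\big[U_v(T-t^v)-U_v(T-\max_{b\in B}t^v_{-\{b\}})\big],\qquad \mathbb D_L(\emptyset)=0.$$

The upper bound $\mathbb D_U(B)$ is the expected sum of $U_v(T-t^v)$ over the nodes whose path in the shortest-path tree meets B. In this tree, ties go to the parent with the smallest ID. We have $\mathbb D_L\le\mathbb D\le\mathbb D_U$ and $\mathbb D_L(B)\le\sum_{b\in B}\mathbb D(\{b\})$. Let $B^o$ and $B^o_L$ maximize $\mathbb D$ and $\mathbb D_L$ under budget k.

### 3.2 Routes and Vital Nodes

Generate each edge by two coins, with biases $p(u,y)d_y$ and $1/d_y$. Condition on the first coins and on all delays. Delete the edges whose first coin fails and those entering S. Each remaining edge into y is now live with probability exactly $1/d_y$. A *world* is a set of live edges.

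Fix a target $v\notin S$ and an integer $1\le r<T$. A *route* is a simple path from S to v with total delay at most r. It has at most T nodes. A node is *vital* if a live route exists and every live route contains that node. Thus at most T nodes are vital.

| Notation | Description |
|---|---|
| $\mathcal C$ | the event that every live route meets B |
| $\mathcal J$ | the event that $\mathcal C$ holds and a live route exists |
| $\mathcal L$ | the event that some node of B is vital |
| $\pi(\beta)$ | the *mass* of a path β: the product of $1/d_y$ over the nodes y it enters |

For t ≥ 1, we can write $U_v(T-t)=\sum_{r=1}^{T-1}c_{v,r}\mathbf 1[t\le r]$ with $c_{v,r}\ge0$. Hence

$$\mathbb D(B)=\sum_{v,r}c_{v,r}\,\mathbb E\Pr[\mathcal J],\qquad \mathbb D_L(B)=\sum_{v,r}c_{v,r}\,\mathbb E\Pr[\mathcal L],\tag{1}$$

where the expectation is over the conditioning above.

We break ties between equally long paths by a fixed generic infinitesimal perturbation, and call the resulting unique shortest live paths *geodesics*. Subpaths of geodesics are geodesics. "The geodesic" means the one from S to v.

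We use two standard facts.

- *Harris's inequality* [6]. Under a product measure, two decreasing events are positively correlated, and a decreasing event and an increasing event are negatively correlated.
- *The walk bound.* Paths that end at the same node, none a proper suffix of another, have total mass at most 1. Indeed, they are disjoint outcomes of a backward random walk.

## 4 Gap Constructions

### 4.1 Gap of the Lower Bound

Suppose that two consecutive stages each have a fast live crossing through a blocker and a slow live crossing that avoids it. If the deadline requires one fast crossing, the two blockers protect the target together, but neither does so alone. The following stage makes such redundancy overwhelmingly likely once the target is reached.

**Definition 4.1 (Stage).** Let $d=k^2$. A stage has an entry a, a blocker b, and a tree of height 2d directed toward its root, which is the exit.

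- There is an edge from a to b, and an edge from b to every leaf.
- Each node of height i, for $1\le i\le d$, has d − 1 children. It also ends a private *side path* of i + 3 edges from a.
- Each higher node has d children.

Delays are 1 and probabilities follow weighted cascade. A path from a to the exit is *fast* if it uses b and *slow* otherwise. These paths have 2d + 2 and 2d + 3 edges, respectively.

The upper half of the tree makes the two kinds of crossing comparably rare. The lower half gives a fast crossing many chances to acquire a slow bypass.

**Lemma 4.2.** *For large k, a stage has a live slow crossing with probability at most 6/d, and a live fast crossing with probability at least 1/(12d). The probability of a live fast crossing with no live slow crossing is at most $e^{-k/3}$.*

Chaining k stages requires a deadline of order $k^3$, which gives our main example.

**Theorem 4.3.** *For every large T, there is a weighted cascade instance with unit delays and the constant weight, and a set B of $O(T^{1/3})$ nodes, such that*

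$$\mathbb D(B)\ \ge\ e^{\Omega(T^{1/3})}\sum_{b\in B}\mathbb D(\{b\})\ \ge\ e^{\Omega(T^{1/3})}\,\mathbb D_L(B)>0.$$

This set B is not an optimal solution. Section 6 shows that the gap between the optima is much smaller.

### 4.2 Gap of the Upper Bound

The upper bound is easier to mislead, since it credits a path even when an equally fast bypass is live.

**Theorem 4.4.** *Every normalized instance satisfies $\mathbb D_U(B)\le e^T\,\mathbb D_L(B)$ for all B. For T ≥ 4, the supremum of $\mathbb D_U(B)/\mathbb D(B)$ over weighted cascade instances with unit delays and the constant weight is at least $e^{T-3}$.*

## 5 Bounding the Joint Effect

In Sections 5.1–5.3, fix a set $A\supseteq S$ of *terminals* and fix the states of all edges entering A. Every other edge $\langle u,y\rangle$ is live independently with probability $1/d_y$. The *tail* of a path from S is its part from its last terminal onward. The *gate* is the last terminal on the geodesic.

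### 5.1 Pruning

The first lemma compares worlds with some live tail to worlds with exactly one. It holds under any decreasing constraint, which lets us apply it inside rare events.

**Lemma 5.1.** *Let $\mathcal Q$ be a family of simple paths from S to a node x, and let N count the distinct tails of its live members. There is an increasing function Y ≥ 0 of the edges used by $\mathcal Q$, positive exactly when N ≥ 1, such that $\mathbb E Y\le1$ and*

$$\mathbb E[fY^{-3};\,N\ge1]\le\mathbb E[f;\,N=1]$$

*for every nonnegative decreasing function f of the world.*

### 5.2 Crowding

Let h(y) be the probability that a live path leads from A to y, ignoring delays. For $y\notin A$, put $\bar h(y)=d_y^{-1}\sum_{\langle u,y\rangle}h(u)$ if $d_y\ge2$, and $\bar h(y)=0$ otherwise.

A *segment* is a simple path whose first node is its only terminal. Its *crowding* $c(\beta)$ is the sum of $\bar h$ over its other nodes. Let $\mathcal I_\beta$ be the event that no live edge outside β enters one of those nodes from a node reachable from A. A segment with little crowding is cheap to isolate, and short segments are rarely crowded.

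**Lemma 5.2.** *Every segment satisfies $\Pr[\mathcal I_\beta]\ge e^{-2c(\beta)}$. For s ≥ 0 and ℓ ≥ 1, the segments ending at a given node, with at most ℓ edges and crowding at least s, have total mass at most $3e^{-s^2/(13\ell)}$.*

### 5.3 Isolation

The next lemma combines pruning with the first part of Lemma 5.2. Its first term keeps the original segment and removes the bypasses. Its second term resamples the segment and prunes the paths that remain.

**Lemma 5.3 (Isolation).** *Let $\mathcal E$ be a decreasing event, $X\subseteq A$, ℓ ≥ 1 and s ≥ 0. Let $\mathcal G$ be the event that:*

1. *$\mathcal E$ holds and the geodesic is a route;*
2. *the gate lies in X, and all earlier nodes of the geodesic lie in A;*
3. *a vital node lies at the gate or at most ℓ edges after it.*

*Let μ(x) be the total mass of the segments from X to x with at most ℓ edges and crowding at least s. Then*

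$$\Pr[\mathcal G]\le 2Te^{2s}\Pr[\mathcal G,\ \text{gate vital}]+16T^3\sum_x\mu(x)\Pr[\mathcal E,\ \text{gate and }x\text{ vital}].$$

*For s = 0, the first term can be omitted.*

### 5.4 The Matching Exponent

We apply Lemma 5.3 repeatedly, taking as terminals the blockers and the nodes activated by a given time. Each application either makes a blocker vital or produces an earlier vital node. By Lemma 5.2, short moves contribute little, and the deadline limits the number of long moves.

**Theorem 5.4.** *In every normalized instance, every blocker set B satisfies*

$$\mathbb D(B)\le \exp\big(O(T^{1/3}\log^{2/3}T)\big)\,\mathbb D_L(B),$$

*with an absolute implied constant.*

The *submodularity ratio* is the largest γ such that, for all disjoint $B_0$ and B,

$$\sum_{b\in B}\big(\mathbb D(B_0\cup\{b\})-\mathbb D(B_0)\big)\ge\gamma\big(\mathbb D(B_0\cup B)-\mathbb D(B_0)\big).$$

Removing $B_0$ leaves a normalized instance. Theorems 4.3 and 5.4 therefore give the following.

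**Corollary 5.5.** *For large T, the infimum of the submodularity ratio over normalized instances with deadline T lies between $\exp(-O(T^{1/3}\log^{2/3}T))$ and $\exp(-\Omega(T^{1/3}))$.*

Depth alone cannot cause a superpolynomial gap. It requires a deadline that excludes some paths.

**Proposition 5.6.** *For IMIN on a normalized network whose simple paths have at most T nodes, $\mathbb D(B)\le16T^4\,\mathbb D_L(B)$ for all B.*

## 6 Approximation Guarantee and Hardness

In Theorem 4.3, the fast and slow crossings share the entry of their stage, and that entry is itself a good blocker. A similar replacement exists in general. We sample nodes according to the probability that a backward walk from a blocker visits them.

**Theorem 6.1.** *Every normalized instance satisfies $\mathbb D_L(B_L^o)\ge\mathbb D(B^o)/(32T^5)$. Hence every α-approximate maximizer of $\mathbb D_L$ is an $\alpha/(32T^5)$-approximation for TCIM.*

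In particular, the factor τ in [16, Theorem 6.7] is at least $\frac{1-\epsilon}{1+\epsilon}\cdot\frac1{32T^5}$ on these instances, where ε is the error parameter of CBFM. Unless P = NP, no efficiently optimizable bounding function can remove the polynomial dependence on T.

**Theorem 6.2.** *There is an absolute constant C such that, for every fixed T > C, it is NP-hard to approximate TCIM with ratio C/T. This holds for weighted cascade instances with one seed, unit delays and the constant weight.*

## 7 Conclusion

On normalized networks, the worst-case gap of the lower bounding function is $\exp(T^{1/3+o(1)})$, and that of the upper bounding function is $\Theta(e^T)$. Maximizing the lower bound nevertheless loses only a polynomial in T, and such a loss is necessary unless P = NP. Two questions remain open: whether the logarithm in Theorem 5.4 is needed, and where the best approximation exponent lies between 1 and 5.

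## A Proofs

For nonnegative numbers $a_i$ with sum a ≤ 1,

$$1-\prod_i(1-a_i)\le a-\tfrac13\Big(a^2-\sum_i a_i^2\Big).\tag{2}$$

Indeed, let $e_2,e_3$ be their elementary symmetric sums. Bonferroni's inequality bounds the left side by $a-e_2+e_3$, and $3e_3\le ae_2\le e_2$.

### A.1 Proof of Lemma 4.2

Edges entering non-leaf tree nodes have probability 1/d. All other edges have probability 1.

*Slow crossings.* Let $a_i$ be the probability that a node of height d + i is reached by a live path from height d. By (2), $a_{i+1}\le a_i-a_i^2/6$. Thus $1/a_{i+1}\ge1/a_i+1/6$, and $a_d\le6/d$. Every crossing requires this event at the root.

*Fast crossings.* Let Z count the live leaf-to-root paths. Then $\mathbb EZ=(1-1/d)^d\in[1/4,1]$. Given that one such path is live, the expected number of others joining it at each of its 2d non-leaf nodes is at most 1. Hence $\mathbb EZ^2\le(2d+1)\mathbb EZ$, and $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge1/(12d)$.

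*Fast crossings without a bypass.* For i ≤ d, let $g_i$ be the probability that a node of height i is reached from a through a side path. Then $g_0=0$ and

$$1-g_{i+1}=(1-1/d)(1-g_i/d)^{d-1}\le e^{-z},\qquad z=g_i+(1-g_i)/d.$$

The sequence is nondecreasing. While $g_i\le1/(2k)$, for large k we have $g_{i+1}\ge z-z^2/2\ge g_i+1/(2d)$. So $g_i\ge1/(2k)$ for all $k\le i\le d$.

Condition on one live leaf-to-root path. Each of its nodes of height k + 1, …, d has d − 2 other children. Each such child independently supplies a slow crossing with probability at least 1/(2kd). None does so with probability at most $\exp(-(d-k)(d-2)/(2kd))\le e^{-k/3}$. Sum over the paths and use $\mathbb EZ\le1$. ∎

### A.2 Proof of Theorem 4.3

Chain k stages by identifying each exit with the next entry. The first entry is the seed. Attach M new out-neighbors, called targets, to the last exit. Let B consist of the k blockers, and set T = k(2d + 3) + 1. A target is activated before T exactly when every stage has a live crossing and some stage has a live fast crossing.

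Let ρ be the probability that a stage has a live slow crossing. Let φ be the conditional probability of a live fast crossing given a slow one. Let ηρ be the probability of a fast crossing without a slow one. For large k, Lemma 4.2 gives

$$\rho\ge\frac1{13d},\qquad \varphi\ge\frac1{78},\qquad \eta\le13d\,e^{-k/3}.$$

Blocking B protects a given target with probability at least $\rho^k\varphi$. A single blocker protects it only if its own stage has no slow crossing or no other stage has a fast one. Together with the required crossings, this has probability at most

$$\rho^k\big(\eta(1+\eta)^{k-1}+(1-\varphi)^{k-1}\big)=\rho^ke^{-\Omega(k)}.$$

For large M, the contribution of non-target nodes is negligible. Summing over the k blockers proves the claim, since $T=\Theta(k^3)$. For other values of T, take the largest k that fits and prepend a path from a new seed. ∎

### A.3 Proof of Theorem 4.4

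Fix v and r. Let γ be a route meeting B. Since $(1-1/d)^{d-1}\ge1/e$ for all d ≥ 1, with probability at least $e^{-T}\pi(\gamma)$ the route γ is live and no other edge entering its nodes is live. Then γ is the only live route. These events are disjoint and imply $\mathcal L$. So the probability that any live route meets B is at most $e^T\Pr[\mathcal L]$. Summing as in (1) proves the inequality.

For the example, take a path from the seed through $b,y_1,\dots,y_{T-3}$, and attach M targets to its end. Give each $y_i$ another d − 1 private paths from the seed, each with i + 1 edges. Give the main path the smallest IDs.

The tree path of a target contains b with probability $d^{-(T-3)}$. Blocking b protects the target only if, in addition, the last edges of all private paths are dead. As M grows, $\mathbb D_U(\{b\})/\mathbb D(\{b\})$ therefore tends to $(1-1/d)^{-(d-1)(T-3)}$. Let d grow. ∎

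### A.4 Proof of Lemma 5.1

We use induction on the largest number of edges in a member of $\mathcal Q$. If $\mathcal Q$ is empty or $x\in A$, then N ≤ 1, and Y = N works.

Otherwise, put $p=1/d_x$. For each edge e entering x, take the members ending in e and remove e. The induction hypothesis gives $N_e$ and $Y_e$ for this family. They do not depend on edges entering x, because the paths are simple. Also, $N=\sum_{e\text{ live}}N_e$.

Define

$$w_n=\frac{np}{1-(1-p)^n},\quad n(y)=|\{e:Y_e\ge y\}|,\quad M=\max_{e\text{ live}}Y_e,\quad Y=\int_0^M w_{n(y)}\,dy,$$

with M = 0 if no entering edge is live. Since $1/w_n=\frac1n\sum_{i=0}^{n-1}(1-p)^i$, the sequence $w_n$ is nondecreasing. So Y is increasing, and it is positive exactly when N ≥ 1. Given the edges not entering x, we have $\Pr[M\ge y]=1-(1-p)^{n(y)}$ for y > 0. Therefore $\mathbb EY=p\sum_e\mathbb EY_e\le1$.

For $1\le n\le d_x$, the number $z=(1-p)^{n-1}$ lies in [1/e, 1]. Convexity gives $1/w_n\le(1+z)/2$. Moreover, $((1+z)/2)^3\le z$ on this interval, by convexity and a check of the endpoints. Hence

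$$w_n^{-3}\le(1-p)^{n-1}.\tag{3}$$

Condition on the edges not entering x, and list the edges with $Y_e>0$ as $e_1,e_2,\dots$ in nonincreasing order of $Y_e$. Suppose that $e_i$ is the last live edge in the list. Then $Y\ge w_iY_{e_i}$, so (3) gives $Y^{-3}\le(1-p)^{i-1}Y_{e_i}^{-3}$. The factor $(1-p)^{i-1}$ is the probability that $e_1,\dots,e_{i-1}$ are dead, and deleting them does not decrease f. Consequently,

$$\mathbb E[fY^{-3};N\ge1]\le\sum_e p\,\mathbb E[f_eY_e^{-3};N_e\ge1].$$

Here $f_e$ is f evaluated with e live, multiplied by the indicator that no other live edge e′ entering x has $N_{e'}\ge1$. This function is decreasing. By induction, the right side is at most $\sum_ep\,\mathbb E[f_e;N_e=1]=\mathbb E[f;N=1]$. ∎

### A.5 Proof of Lemma 5.2

An edge $\langle u,y\rangle$ outside β can enter a nonterminal of β only if $d_y\ge2$. The increasing event that it is live and u is reachable has probability $h(u)/d_y\le1/2$. Harris's inequality and $1-a\ge e^{-2a}$ for $0\le a\le1/2$ prove the first claim.

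For the second, let $y\notin A$ with $d_y\ge2$. Harris's inequality gives $h(y)\le1-\prod_u(1-h(u)/d_y)\le\bar h(y)$, where u ranges over the in-neighbors of y. By (2),

$$h(y)\le\bar h(y)-\frac{\bar h(y)^2}3+\frac1{6d_y}\sum_uh(u)^2.$$

Put $\Phi=13/6-h-h^2/6$, so that $1\le\Phi\le13/6$. It follows that

$$\frac1{d_y}\sum_u\Phi(u)\le\Phi(y)-\frac{\bar h(y)^2}6\le\Phi(y)\,e^{-\bar h(y)^2/13}.$$

The outer inequality also holds for $d_y=1$, since then $\bar h(y)=0$ and $h(y)\le h(u)$ for the in-neighbor u, if one remains.

By induction on ℓ, the segments ending at x with at most ℓ edges satisfy

$$\sum_\beta\pi(\beta)\exp\Big(\frac1{13}\sum_{y\in\beta\setminus A}\bar h(y)^2\Big)\le\Phi(x)<3.$$

If $c(\beta)\ge s$, the inner sum is at least $s^2/\ell$ by Cauchy–Schwarz. ∎

### A.6 Proof of Lemma 5.3

Let γ range over the routes that can be the geodesic in $\mathcal G$. Write its tail as $v_m,\dots,v_0=v$, and let q(γ) be the mass of the tail. The earlier part of γ is the geodesic to $v_m$ among the fixed live edges inside A. So the tail determines γ.

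For a random world w, let $w_j$ be w with the last j edges of γ made live. Let $\mathcal H_\gamma$ be the event that $w_m$ lies in $\mathcal G$ and has geodesic γ. This event is decreasing in w, and

$$\Pr[\mathcal G]=\sum_\gamma q(\gamma)\Pr[\mathcal H_\gamma].$$

*Choosing a position.* On $\mathcal H_\gamma$, there is an index j ≥ m − ℓ such that $v_j$ is vital in $w_j$. To see this, take j ≥ m − ℓ with $v_j$ vital in $w_m$. If $w_j$ has a live route, this index works. Otherwise, increase j until a live route first appears. All live routes then use $\langle v_j,v_{j-1}\rangle$.

It remains to bound the sum of $q(\gamma)\Pr[\mathcal H_\gamma,\ v_j\text{ vital in }w_j]$ over γ and j ≥ m − ℓ. There are at most T indices for each γ. Split the tail at $x=v_j$ into a segment β from $v_m$ to x and a path σ from x to v. On $\mathcal H_\gamma$, the path σ is the geodesic from x to v in both $w_m$ and $w_j$.

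*Case 1: c(β) < s.* Let $\mathcal K$ be the decreasing event that $\mathcal H_\gamma$ holds and no live route of $w_j$ avoids x. By Harris's inequality and Lemma 5.2, $\Pr[\mathcal K]\le e^{2s}\Pr[\mathcal K\cap\mathcal I_\beta]$.

On $\mathcal K\cap\mathcal I_\beta$, the gate $v_m$ is vital in $w_m$. Suppose that a live route avoids it, and let $v_i$ be the first tail node on that route. The part up to $v_i$ uses no tail edge, so it is live in w.

- If i ≥ j, its last edge contradicts $\mathcal I_\beta$.
- If i < j, continuing along σ gives a live route of $w_j$ that avoids x, contradicting $\mathcal K$.

Thus Case 1 contributes at most $Te^{2s}\Pr[\mathcal G,\text{ gate vital}]$. It does not occur when s = 0.

*Case 2: c(β) ≥ s.* Apply Lemma 5.1 to the family $\mathcal Q_\sigma$ of paths whose concatenation with σ is a route, obtaining $N_\sigma$ and $Y_\sigma$. By the inequalities of Harris and Markov,

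$$\Pr[\mathcal H_\gamma,\ Y_\sigma>2T]\le\Pr[\mathcal H_\gamma]/(2T).$$

These events contribute at most $\Pr[\mathcal G]/2$ in total.

Let $f_\sigma(w)$ indicate that three conditions hold in $w\cup\sigma$: the event $\mathcal E$ occurs, σ is the geodesic from x to v, and no live route avoids x. This function is decreasing. If $\mathcal H_\gamma$ holds and x is vital in $w_j$, then $f_\sigma=1$. The geodesic of $w_j$ then ends with σ, so $N_\sigma\ge1$. Hence

$$\Pr[\mathcal H_\gamma,\ x\text{ vital in }w_j,\ Y_\sigma\le2T]\le8T^3\,\mathbb E[f_\sigma Y_\sigma^{-3};N_\sigma\ge1]\le8T^3\,\mathbb E[f_\sigma;N_\sigma=1].$$

Suppose that $f_\sigma=N_\sigma=1$, and consider any live route of $w\cup\sigma$. It contains x. It cannot meet σ earlier, since following σ from its first such node would give a route avoiding x. Because σ is shortest, the part of the route up to x is a member of $\mathcal Q_\sigma$, and it is live in w.

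All live routes therefore contain the unique tail counted by $N_\sigma$. The first node of that tail is the gate, since σ has no terminal after x. So both the gate and x are vital.

The pair (β, σ) determines (γ, j), and $q(\gamma)=\pi(\beta)\pi(\sigma)$. For fixed x, the masses π(β) sum to at most μ(x). The events that different paths σ are the geodesic from x are disjoint, so

$$\sum_\sigma\pi(\sigma)\,\mathbb E[f_\sigma;N_\sigma=1]\le\Pr[\mathcal E,\text{ gate and }x\text{ vital}].$$

Add the contributions and move $\Pr[\mathcal G]/2$ to the left side. ∎

### A.7 Proof of Theorem 5.4

By (1), it suffices to compare $\Pr[\mathcal J]$ with $L=\Pr[\mathcal L]$. They are equal if $v\in B$, so assume $v\notin B$.

Let $\mathcal J_\theta$ be the event that $\mathcal C$ holds and there is a vital node u with $t^u\le\theta$ such that the geodesic has no blocker from u onward. Put $F(\theta)=\Pr[\mathcal J_\theta]$. Then F(0) = 0 and $F(r)=\Pr[\mathcal J]$.

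On $\mathcal J_\theta$, the last blocker on the geodesic has activation time θ − ℓ for some $1\le\ell\le\theta$. For each ℓ, let

$$A=B\cup\{u:t^u\le\theta-\ell\}.$$

Condition on A and on the states of all edges entering it. The only constraint on the other edges is that those which would activate a node outside A by time θ − ℓ, from a live path inside A, are dead. Delete them. The remaining edges are independent with their original probabilities.

Apply Lemma 5.3 with $\mathcal E=\mathcal C$ and X = B. Every world of $\mathcal J_\theta$ whose last blocker has time θ − ℓ lies in $\mathcal G$. If $\mathcal G$ holds and the gate is vital, then $\mathcal L$ holds. If $\mathcal C$ holds and the gate is vital, then $\mathcal L$ or $\mathcal J_{\theta-\ell}$ holds.

Use Lemma 5.2 and the fact that at most T nodes are vital. Averaging over the conditioning and summing over ℓ gives

$$F(\theta)\le2T^2e^{2s}L+48T^4\sum_{\ell=1}^{\theta}e^{-s^2/(13\ell)}\big(L+F(\theta-\ell)\big).\tag{4}$$

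Set $\Lambda=\ln(200T^5)$, $s=(4T\Lambda^2)^{1/3}$ and $K=4T^2e^{2s}$. For every ℓ,

$$\frac{s^2}{13\ell}+\frac{s\ell}T\ge2\sqrt{\frac{s^3}{13T}}\ge\Lambda.$$

We prove $F(\theta)\le Ke^{s\theta/T}L$ by induction on θ. The first term of (4) equals KL/2. The induction hypothesis gives $L+F(\theta-\ell)\le2Ke^{s(\theta-\ell)/T}L$. So the second term is at most

$$96T^5e^{-\Lambda}Ke^{s\theta/T}L\le\tfrac12Ke^{s\theta/T}L.$$

This completes the induction. Hence $\Pr[\mathcal J]\le4T^2e^{3s}L$, with $s=O(T^{1/3}\log^{2/3}T)$. ∎

### A.8 Proof of Proposition 5.6

Every simple path from S to v is now a route. The proof of Lemma 5.3 remains valid with r = ∞ and any positive edge lengths, since routes still have at most T nodes.

Let A contain the endpoints of all live paths from S that have no blocker before their last node. Condition on A and the edges entering it. The edges from $A\setminus B$ to $V\setminus A$ are dead, and the other edges entering $V\setminus A$ remain independent.

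Give edges inside A length 1/T and all others length 1. The geodesic then stays inside A until its gate. On $\mathcal J$, the gate is a blocker. Apply Lemma 5.3 with $\mathcal E=\mathcal C$, X = B, ℓ = T and s = 0. The walk bound gives μ(x) ≤ 1, so $\Pr[\mathcal J]\le16T^4\Pr[\mathcal L]$. ∎

### A.9 Proof of Theorem 6.1

Let $B=B^o$. For $u\notin S$, define

$$z(u)=\max_{b\in B}\sum_\zeta\pi(\zeta),$$

where ζ ranges over the simple paths from u to b in the original graph with fewer than T edges. The walk bound gives z(u) ≤ 1. Applied to each blocker and each number of edges, it also gives $\sum_uz(u)\le kT$. Moreover, z = 1 on B.

Fix v and r as in Section 3.2, and let W be the set of vital non-seed nodes. We claim that

$$\Pr[\mathcal J]\le16T^4\,\mathbb E\sum_{u\in W}z(u).\tag{5}$$

On $\mathcal J$, let b be the last blocker on the geodesic and let P be the part of the geodesic ending at b. For each possible (b, P), take $A=S\cup B\cup V(P)$ and condition on the edges entering A, with P live. Apply Lemma 5.3 with X = {b}, ℓ = T and s = 0. For $\mathcal E$, take the decreasing event that $\mathcal C$ holds and P is the geodesic to b.

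Let $\mu_b(x)$ be the total mass of the simple paths from b to x containing no other blocker. We obtain

$$\Pr[\mathcal J]\le16T^3\sum_{b,x}\mu_b(x)\sum_P\Pr[\mathcal C,\ P\text{ is the geodesic to }b,\text{ gate and }x\text{ vital}].\tag{6}$$

For fixed b and x, the events in the inner sum are disjoint. Split them by their gate u. By $\mathcal C$, the gate is not a seed.

- If $u\in B$, the contribution is at most $\Pr[u,x\text{ vital}]$.
- Otherwise, u lies on P. Let ζ be the part of P from u to b. The geodesic to v follows P until u and then enters only nonterminals, so it uses no edge of ζ. Thus u and x stay vital however the edges of ζ are changed. Since ζ must be live, its contribution is at most $\pi(\zeta)\Pr[u,x\text{ vital}]$.

The inner sum in (6) is therefore at most $\sum_{u\notin S}z(u)\Pr[u,x\text{ vital}]$. The walk bound gives $\sum_b\mu_b(x)\le1$, and at most T nodes x are vital. This proves (5).

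Form B′ by k independent draws. Each draw returns u with probability z(u)/(kT) and otherwise returns nothing. This distribution does not depend on v, r or the conditioning. Put $Z=\sum_{u\in W}z(u)\le T$. Then B′ meets W with probability at least $1-e^{-Z/T}\ge Z/(2T)$. By (1) and (5),

$$\mathbb D_L(B_L^o)\ge\mathbb E\,\mathbb D_L(B')\ge\frac{\mathbb D(B^o)}{32T^5}.$$

The approximation claim follows from $\mathbb D\ge\mathbb D_L$. ∎

### A.10 Proof of Theorem 6.2

We use the following gap form of the hardness of vertex cover [1, 2, 14]. There is an absolute δ > 0 such that, given a graph H with n vertices and maximum degree 3, and an integer k ≤ n, it is NP-hard to distinguish two cases:

- *Yes:* H has a vertex cover of size k.
- *No:* every vertex cover has more than k + δn vertices.

We may assume that n is large in terms of T. We may also assume that H has a matching with at least δn/2 edges, since otherwise the No case is impossible.

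*The core.* Properly color H with colors $\chi(i)\in\{1,2,3,4\}$. Create a seed and nodes i, i′ for each vertex i. Add the following internally disjoint paths:

- from the seed to i, with 2χ(i) edges;
- from i to i′, with 9 − 2χ(i) edges;
- from i to j, with 2(χ(j) − χ(i)) − 1 edges, for each edge ij of H with χ(i) < χ(j).

A path from the seed to a node i′ that traverses q edges of H has length 9 − q. Call i′ *early* if it is activated by time 8.

*The trees.* Let ℓ = T − 11 ≥ 1. Add $M_1=nT^2$ complete binary trees of height ℓ, directed toward their roots. Each leaf has an edge from every node i′. Each root has $M_2=2^TT^2$ new out-neighbors, called targets. Use weighted cascade probabilities, unit delays, the constant weight and budget k. The size is polynomial for fixed T. A target is activated before T exactly when a live path reaches it from an early node.

Let $\psi(a)=a-a^2/4$, which is increasing on [0, 1], and let $a_j$ be its j-th iterate at 1. Since $1/\psi(a)=1/a+1/(4-a)$, we have

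$$\frac3{j+3}\le a_j\le\frac4j\qquad(j\ge1).$$

Condition on the core, and suppose that a fraction y of the nodes i′ are early. The leaves are reached from early nodes independently, each with the same probability λ ≥ y/2. In a tree with no blocked node or target, a target is then activated before T with probability $\psi^{\circ\ell}(\lambda)\le a_\ell$.

*Effect of a matching.* Suppose that H has a matching of at least δn/2 edges whose associated core paths contain no blocker. Core in-degrees are at most 4. So each matched edge independently makes a distinct node early with probability at least 1/16. By Chebyshev's inequality, y ≥ δ/64 with probability at least $1-T^{-2}$.

Put $J=\lceil512/\delta\rceil$, so that $a_J\le\delta/128$. A target of an untouched tree is then activated before T with probability at least $(1-T^{-2})a_{\ell+J}$.

*Yes case.* The last bound applies before blocking. After blocking a vertex cover, no node is early. Hence $\mathbb D(B^o)=\Omega(M_1M_2/T)$.

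*No case.* Take any k blockers. Charge each blocked core node to its vertex of H, or to one endpoint of its edge. Deleting the charged vertices leaves a graph with no vertex cover of size at most δn. That graph has a matching with at least δn/2 edges, and its core paths are unblocked.

Each target of an untouched tree therefore contributes at most

$$a_\ell-(1-T^{-2})a_{\ell+J}\le\frac{Ja_\ell^2}4+T^{-2}=O(T^{-2}).$$

The touched trees have at most $nM_2=M_1M_2/T^2$ targets. There are $O(n+2^\ell M_1)=O(M_1M_2/T^2)$ non-target nodes. Hence $\mathbb D(B^o)=O(M_1M_2/T^2)$.

The two cases differ by a factor Ω(T), with constants depending only on δ. Taking C large enough proves the theorem. ∎
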